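# The Price of Efficiency in Active Learning for Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning for linear regression has two standard methods. The classical optimal design with ordinary least squares is best when the model is correct, but fails under slight misspecification. The importance-weighted method is robust, but less accurate on correct models. We ask how robust a learner can be if it must stay within a factor $1+\varepsilon$ of the classical optimum on correct models. For a fixed model we find the answer with its exact constant, over all designs and estimators. With $k$ rounds of labeling, the best worst-case risk is asymptotic to $\Lambda\varepsilon^{-1}\log^{(k)}(\varepsilon^{-2})$, where $\log^{(k)}$ is the $k$-fold logarithm and $\Lambda$ is explicit. We then show that for large models the conflict almost disappears: two rounds attain the optimal constants of both methods at once. In first-order regression with $p$ parameters, an equally efficient one-round learner can be forced to have worst-case risk larger by a factor of nearly $p$.

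## 1 Introduction and Problem Formulation

Consider learning a function $f$ on a compact set $\mathcal X\subset\mathbb R^d$ from $n$ labels
$$y_i=f(x_i)+z_i .$$
The noise is independent Gaussian with known variance, which we scale to one. The test distribution $P$ is known and has a density. The model is $\alpha^\top\varphi(x)$, where $\varphi:\mathcal X\to\mathbb R^p$ is continuous and the basis is chosen so that $\int\varphi\varphi^\top dP=I$. Write
$$f=\alpha^{*\top}\varphi+r,\qquad \int r\varphi\,dP=0 .$$
We remove the constant $\int r^2dP$ from the generalization error and multiply by $n$. This gives the *risk*
$$G_n(f)=\mathbb E|e|^2,\qquad e=\sqrt n(\hat\alpha-\alpha^*),$$
where the expectation covers both inputs and noise. Scaled errors $e_0,e_1,\dots$ of estimators $\hat\alpha_0,\hat\alpha_1,\dots$ are defined in the same way.

Sugiyama [17] showed that the classical method is justified for residuals of size $o(n^{-1/2})$, and proposed a weighted method justified for residuals of size $o(1)$. We denote their optimal limiting risks by $J_O$ and $J_W$. Neither method wins throughout his experiments. In his toy example, the classical and weighted errors are in the ratio $1.34:1.99$ for a correct model and $303:5.94$ for a misspecified one. *Can one learner have the accuracy of the first method and the robustness of the second?*

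To make this precise, let $\mathcal F_n$ be the set of measurable $f$ with $\sup|r|\le\delta_n$ and arbitrary $\alpha^*$. We assume that $\delta_n$ is bounded and $\sqrt n\,\delta_n\to\infty$.

A *$k$-round learner* has a random seed. In each round it chooses a list of inputs, with repetitions allowed, from the seed and the earlier labels. After $n$ labels in total it outputs any estimate $\hat\alpha$. The case $k=\infty$ is fully sequential learning. For $0<\varepsilon\le1$, a learner (a sequence indexed by $n$) is *$\varepsilon$-efficient* if
$$\limsup_n\ \sup_{f:\,r=0}G_n(f)\le(1+\varepsilon)J_O .$$
We study
$$R_k(\varepsilon)=\inf\ \limsup_n\ \sup_{f\in\mathcal F_n}G_n(f),$$
where the infimum is over all $\varepsilon$-efficient $k$-round learners.

Put $L_0=\varepsilon^{-2}$, $L_k=\max(1,\log L_{k-1})$ and $L_\infty=1$. We prove two results.

* **Fixed models (Theorem 8).** If the constant $\Lambda$ in Eq. (4) is positive, then $R_k(\varepsilon)\sim\Lambda L_k/\varepsilon$ as $L_k\to\infty$. Sequential learners attain the order $1/\varepsilon$, and $\log^*(1/\varepsilon)-O(1)$ rounds are necessary and sufficient for that order.
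* **Large models (Theorems 5 and 9).** Suppose $\delta_n\to0$ and the model contains the constants. Then $R_2(\varepsilon)\sim J_W$ whenever $\varepsilon J_W/\log^3p\to\infty$. In general this range of $\varepsilon$ is optimal up to the logarithms, and one round does not suffice.

## 2 Existing Active Learning Methods

For a probability measure $\nu$ on $\mathcal X$, let $M_\nu=\int\varphi\varphi^\top d\nu$. The classical method rests on the equivalence theorem.

**Proposition 1 ([9])** *The minimum $J_O=\min_\nu\operatorname{tr}M_\nu^{-1}$ is attained at a finitely supported $\xi$. The matrix $M=M_\xi$ is unique, and*
$$\Delta(x):=1-|M^{-1}\varphi(x)|^2/J_O\ \ge0\quad\text{for all }x\in\mathcal X.$$

Convexity and differentiation give, for positive definite $A$ and small $t$,
$$\operatorname{tr}A^{-1}\ge2J_O-\operatorname{tr}(M^{-2}A),\tag{1}$$
$$\operatorname{tr}M_{(1-t)\xi+t\nu}^{-1}=J_O\Big(1+t\int\Delta\,d\nu+O(t^2)\Big).\tag{2}$$
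Thus $\Delta(x)$ measures the efficiency lost by spending a label at $x$. A *$\xi$-block* is a list of inputs with proportions $\xi$, up to rounding. We fit it by ordinary least squares (OLS).

For the weighted method, let $q$ be a continuous positive density with respect to $P$, and put $\Sigma_q=\int\varphi\varphi^\top q^{-1}dP$. The optimal value of the criterion in [17] is
$$J_W=\inf_q\operatorname{tr}\Sigma_q=\Big(\int|\varphi|\,dP\Big)^2,$$
approached by $q\propto|\varphi|$ [18]. We have
$$\operatorname{tr}M^{-2}\le J_O\le J_W\le p.\tag{3}$$
These inequalities follow in turn from $\int\Delta\,dP\ge0$, from $M_{qP}^{-1}\preceq\Sigma_q$, and from Cauchy–Schwarz.

A *$q$-block* of size $m$ is an i.i.d. sample from $qP$, conditioned so that the sample means of $q^{-l}\varphi\varphi^\top$ for $l=0,1,2$ are within $m^{-1/3}$ of their expectations. Conditioning costs no labels. We fit a $q$-block by least squares with weights $1/q$ (WLS).

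**Lemma 2** *Uniformly over $\mathcal F_n$, the WLS fit satisfies $m\,\mathbb E|\hat\alpha-\alpha^*|^2\le(1+\delta_n^2)\operatorname{tr}\Sigma_q+o(1)$ as $m\to\infty$. If $r=0$, then given the inputs, $\sqrt m(\hat\alpha-\alpha^*)$ is centered Gaussian with covariance $\Sigma_q+o(1)$.*

*Proof.* The error is $(I+o(1))\,m^{-1}\sum_i\varphi(x_i)(r(x_i)+z_i)/q(x_i)$, which gives the second claim. Before conditioning, the summands are independent and centered, with second moment at most $(1+\delta_n^2)\operatorname{tr}\Sigma_q$. The conditioning event has probability $1-o(1)$. ∎

Later work optimizes the density for WLS against the worst residual [15, 3], or minimizes the least-squares variance under a bound on the bias [19]. Closest to our question are Benda and Schwabe [4], who choose a design and a pretest between nested models under an efficiency constraint, and Bischoff and Miller [6], who reserve part of a design for a lack-of-fit test. These works prescribe the form of the estimator.

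Minimax estimation subject to doing well under a favored model goes back to [12, 5]. For a *given* experiment, it is known to carry a logarithmic price [5, 7]; see [2] for a recent treatment. Here the learner also chooses the experiment and may revise it, which changes the order of the price.

Two ideas in our constructions come from elsewhere. Retesting with tower-like sample sizes is used for selection problems with few rounds [1]. Trading the number of sampled points against their precision is Levin's work investment strategy [11], and a recent multiscale test of this kind appears in [8]. The observation that assessing a fit can be cheaper than learning it appears in [13].

## 3 Analysis of Efficient Learners under Misspecification of Models

This section gives lower bounds for arbitrary learners. They involve the constants
$$\Lambda=\max_{S\succeq0,\ \operatorname{tr}S=1}\Big(\int\sqrt{\Delta\,\varphi^\top S\varphi}\;dP\Big)^2,\qquad \Gamma=\Big(\int\sqrt\Delta\,|\varphi|\,dP\Big)^2.\tag{4}$$
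Cauchy–Schwarz gives $\Lambda\le\int\Delta\,dP\le1$. We have $\Lambda>0$ unless $\Delta|\varphi|=0$ almost surely. In particular, $\Lambda>0$ for nonconstant polynomial models and for Gaussian kernel models, where $\Delta$ is a nonconstant analytic function.

Fix an $\varepsilon$-efficient learner. Let $\mathbb P_0$ be the joint law of $\alpha\sim N(0,I)$, the seed and the data when $f=\alpha^\top\varphi$.

**Lemma 3** *There are numbers $\varepsilon_n\to\varepsilon$ such that, for large $n$,*
$$\mathbb E_0\frac1n\sum_i\Delta(x_i)\le\varepsilon_n,\qquad \mathbb P_0\big(\sqrt n|\hat\alpha-\alpha|>\varepsilon^{-1/2}\big)\le C\varepsilon^2,$$
*where $C$ depends only on $J_O$.*

*Proof.* Let $A=(I+\sum_i\varphi(x_i)\varphi(x_i)^\top)/n$. Even for adaptive inputs, the posterior of $\alpha$ is Gaussian with covariance $(nA)^{-1}$. Call its mean $\bar\alpha$. Put $V=\operatorname{tr}A^{-1}$ and $W=V-J_O+\operatorname{tr}M^{-2}/n$. By Eq. (1),
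$$W\ge \frac{J_O}{n}\sum_i\Delta(x_i)\ge0.$$
The Bayes risk equals $\mathbb E_0V+n\mathbb E_0|\hat\alpha-\bar\alpha|^2$. Efficiency therefore gives
$$\mathbb E_0W+n\mathbb E_0|\hat\alpha-\bar\alpha|^2\le\varepsilon_nJ_O$$
for some $\varepsilon_n\to\varepsilon$. This proves the first claim.

Let $t=\varepsilon^{-1/2}/2$. The event $\sqrt n|\hat\alpha-\bar\alpha|>t$ has probability at most $\varepsilon_nJ_O/t^2$. Given the data, $\sqrt n|\bar\alpha-\alpha|$ has second moment $V\le J_O+W$ and fourth moment at most $3V^2$. Use the second moment when $W>J_O$ and the fourth otherwise. This bounds the probability that $\sqrt n|\bar\alpha-\alpha|>t$ by $2\varepsilon_nJ_O/t^2+12J_O^2/t^4$. ∎

**Lemma 4** *Suppose $\Lambda>0$. There is a finite set of bounded functions $h$, each with $|\int\varphi h\,dP|=1$, such that for every large $n$ one of them satisfies*
$$\mathbb E_0\frac1n\sum_ih(x_i)^2\le\varepsilon_n/\Lambda .$$

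*Proof.* Let $S=\sum_j\lambda_jc_jc_j^\top$ be the spectral decomposition of a maximizer in Eq. (4). With $0/0=0$, put
$$h_j=\sqrt\Delta\;c_j^\top\varphi\big/\sqrt{\varphi^\top S\varphi},\qquad b_j=\int\varphi h_j\,dP.$$
Then $\sum_j\lambda_jh_j^2\le\Delta$ pointwise, and $\sum_j\lambda_j|b_j|^2\ge(\sum_j\lambda_jc_j^\top b_j)^2=\Lambda$. By Lemma 3, one of the functions $h_j/|b_j|$ with $b_j\ne0$ works. ∎

For this $h$, let $\mathbb P_\theta$ be the joint law when $f=\alpha^\top\varphi+\theta h/\sqrt n$. Then $\sqrt n|\alpha^*-\alpha|=\theta$. If $\theta$ is bounded in $n$, then $f\in\mathcal F_n$ for large $n$.

**Theorem 5** *For every model and every $\varepsilon\in(0,1]$,*
$$R_\infty(\varepsilon)\ge\max\Big(J_W,\ \frac{\Lambda}{16\varepsilon}\Big),\qquad R_1(\varepsilon)\ge\frac\Gamma\varepsilon .$$

*Proof.* If $\Lambda>0$, take $\theta^2=\Lambda/\varepsilon_n$. Lemma 4 gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le1/2$. For $F=\{\sqrt n|\hat\alpha-\alpha|>\theta/2\}$, Pinsker's inequality gives $\mathbb P_0(F)+\mathbb P_\theta(F^c)\ge1/2$. One of the two Bayes risks is therefore at least $\theta^2/16$.

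The other two bounds use the standard van Trees argument [10]. Let $w=1$ or $w=\Delta$, and put $\psi=\sqrt w\,\varphi/|\varphi|$ and $B=\int\varphi\psi^\top dP$. Take $f=\beta^\top\psi/\sqrt n$, so that $\sqrt n\alpha^*=B\beta$. Draw $\beta$ from a smooth compactly supported density $\pi$ with $\iota=\int|\nabla\pi|^2/\pi<\infty$. The joint score is
$$U=\nabla\log\pi(\beta)+n^{-1/2}\sum_i\psi(x_i)z_i .$$
Integration by parts in $\beta$ gives $\mathbb E\langle e,U\rangle=\operatorname{tr}B$. Cauchy–Schwarz and orthogonality of martingale increments yield
$$\mathbb E|e|^2\ge\frac{(\int\sqrt w\,|\varphi|\,dP)^2}{\iota+\mathbb E\,n^{-1}\sum_iw(x_i)} .$$
Dilating $\pi$ makes $\iota$ arbitrarily small. The choice $w=1$ gives $J_W$. With one round, the law of the inputs does not depend on $f$, so $w=\Delta$ and Lemma 3 give $\Gamma/\varepsilon$. ∎

For a fixed model and small $\varepsilon$, a stronger bound holds.

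**Theorem 6** *Suppose $\Lambda>0$. Then $R_k(\varepsilon)\ge(1-o(1))\Lambda L_k/\varepsilon$ as $L_k\to\infty$, uniformly in $k$.*

*Proof.* Fix $\gamma\in(0,1/10)$ and suppose $L_k$ is large. Put $a_j=L_{k+1-j}$ for $1\le j\le k+1$. Then
$$a_1=L_k,\qquad a_{j+1}=e^{a_j}\ge2a_j,\qquad e^{-a_k}=\varepsilon^2.\tag{5}$$

*Choosing the alternative.* Let $Y=\frac{\Lambda}{n\varepsilon_n}\sum h(x_i)^2$, summed over the first round. Its law does not depend on $f$, and $\mathbb EY\le1$. Some $v\in[\gamma,2]$ satisfies
$$\mathbb P(Y\le v)\ge(1-\gamma)v/2,$$
since otherwise $\mathbb EY\ge\int_\gamma^2(1-(1-\gamma)v/2)\,dv>1$. Choose $\theta^2=2(1-\gamma)\Lambda a_1/(v\varepsilon_n)$, and let
$$I_j=\frac{\theta^2}{2n}\sum_{\text{rounds}\le j}h(x_i)^2.$$
Then $Y\le v$ is equivalent to $I_1\le(1-\gamma)a_1$. Also $\mathbb E_0I_k\le(1-\gamma)a_1/\gamma$.

Define the events
$$F_j=\{I_{j+1}>(1-\gamma)a_{j+1}\}\quad(j<k),\qquad F_k=\{\sqrt n|\hat\alpha-\alpha|>\varepsilon^{-1/2}\}.$$
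Each $F_j$ is determined by $\alpha$, the seed and the first $j$ rounds. Markov's inequality and Lemma 3 give $\mathbb P_0(F_j)\le Ca_je^{-a_j}$, where $C$ depends only on $\gamma$ and $J_O$.

*Changing measure.* The likelihood ratio after round $j$ is $\exp(Z_j-I_j)$, where
$$Z_j=\frac{\theta}{\sqrt n}\sum_{\text{rounds}\le j}h(x_i)\big(y_i-\alpha^\top\varphi(x_i)\big).$$
Optional stopping gives $\mathbb E_0\exp(tZ_j-t^2I_j)=1$. Hölder's inequality then gives, for $t>1$,
$$\mathbb P_\theta(F_j,\ I_j\le a)\le\big(e^{ta}\,\mathbb P_0(F_j)\big)^{1-1/t}.$$
Take $t=1+\gamma$ and $a=(1-\gamma)a_j$. If $Y\le v$ and $F_k$ occurs, then the first $j$ for which $F_j$ occurs has $I_j\le(1-\gamma)a_j$. Hence
$$\mathbb P_\theta(Y\le v,\ F_k)\le\sum_{j\le k}\big(Ca_je^{-\gamma^2a_j}\big)^{\gamma/(1+\gamma)}.$$
By Eq. (5), this is at most $\gamma^2/2$ for large $a_1$, whatever $k$ is. So $\mathbb P_\theta(F_k^c)\ge(1-2\gamma)v/2$.

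On $F_k^c$ the loss is at least $(\theta-\varepsilon^{-1/2})^2$, which exceeds $(1-\gamma)\theta^2$ for large $a_1$. The Bayes risk is thus at least $(1-2\gamma)^3\Lambda a_1/\varepsilon_n$. ∎

If the first round consists of a fixed number of independent inputs, then $Y$ has variance $O(1/n)$. The proof applies with $v=1+\gamma$ and $\mathbb P(Y\le v)\to1$, and the lower bound doubles. The method below avoids this factor of two by randomizing how many labels it spends on checking the model.

## 4 New Active Learning Methods

We now give two methods that answer these lower bounds.

### 4.1 Active Learning with Repeated Checks

The first method checks the classical fit against small weighted samples. The next lemma gives the criterion for choosing their density.

**Lemma 7** *If $\Lambda>0$, then*
$$\Lambda=\inf_q\ \lambda_{\max}(\Sigma_q)\int\Delta q\,dP .$$

*Proof.* The product is invariant under scaling of $q$, so normalize by $\int\Delta q\,dP=1$. The function $\operatorname{tr}(S\Sigma_q)$ is continuous, convex in $q$ and linear in $S$, and $S$ ranges over a compact convex set. Sion's minimax theorem [16] lets us exchange $\inf_q$ and $\max_S$. For fixed $S$, Cauchy–Schwarz gives $\operatorname{tr}(S\Sigma_q)\ge(\int\sqrt{\Delta\varphi^\top S\varphi}\,dP)^2$. Equality is approached by $q\propto\sqrt{(\varphi^\top S\varphi+t)/(\Delta+t)}$ as $t\downarrow0$. ∎

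Fix $\gamma\in(0,1/10)$. Choose a density $q$ and a number $\lambda>\lambda_{\max}(\Sigma_q)$ with $\lambda\bar\Delta\le(1+\gamma)\Lambda$, where $\bar\Delta=\int\Delta q\,dP$. Draw $u$ uniformly from $[\gamma,2+\gamma]$. With $a_j$ as in Eq. (5), set
$$\mu=\frac{\varepsilon}{(1+2\gamma)\bar\Delta},\qquad m_j=\Big\lceil\frac{u\mu n\,a_j}{a_1}\Big\rceil,\qquad T^2=\frac{2(1+2\gamma)\lambda a_1}{u\mu},\qquad s=\varepsilon^{-1/4}.$$
Large $a_1$ forces small $\varepsilon$. Then $\sum_{j\le k}m_j=O(n\varepsilon\log(1/\varepsilon))\le n/8$ for large $n$.

*Check $j$* fits $\hat\alpha_j$ to a fresh $q$-block of size $m_j$. It *passes* if $\sqrt n|\hat\alpha_j-\hat\alpha_0|\le T+s$, where $\hat\alpha_0$ is the pilot fit defined next.

1. In round 1, fit $\hat\alpha_0$ to a $\xi$-block of size $\lfloor n/4\rfloor$ and run check 1. Add another $\xi$-block to bring the total to $\lfloor n/2\rfloor$. Let $\hat\alpha_A$ be the OLS fit to all these points.
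2. In round $j=2,\dots,k$, run check $j$ if all earlier checks failed.
3. Also in round $k$, spend the remaining labels on a $\xi$-block, with fit $\hat\alpha_B$.
4. If all $k$ checks failed, output $\hat\alpha_k$. Otherwise output the projection of $\tilde\alpha=(\hat\alpha_A+\hat\alpha_B)/2$ onto the ball with center $\hat\alpha_0$ and radius $s/\sqrt n$.

**Theorem 8** *Fix a model with $\Lambda>0$. Then*
$$R_k(\varepsilon)=(1+o(1))\,\frac{\Lambda L_k}{\varepsilon}\quad\text{as }L_k\to\infty,\text{ uniformly in }k.$$
*Moreover, $R_k(\varepsilon)\asymp L_k/\varepsilon$ uniformly over all $1\le k\le\infty$ and all sufficiently small $\varepsilon$.*

*Proof.* Constants $C$ may depend on the model, $\gamma$ and $\sup_n\delta_n$, but not on $k$ or $\varepsilon$. We omit terms that vanish as $n\to\infty$. Regard all $k$ check blocks as generated in advance.

*Efficiency.* Let $r=0$. By Lemma 2,
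$$|e_j|^2\le\frac{\lambda a_1}{u\mu a_j}X_j,$$
where $X_j$ is chi-square with $p$ degrees of freedom and independent of $e_0$. So $|e_j|>T$ implies $X_j>2(1+2\gamma)a_j$. Also, $e_0$ is centered Gaussian with bounded covariance. Gaussian tail bounds give
$$\mathbb E\big[1+X_j;\ |e_j|>T\big]\le Ce^{-(1+\gamma)a_j},\qquad \mathbb E\big[1+|e_0|^2;\ |e_0|>s\big]\le C\varepsilon^3.\tag{6}$$
Check $j$ fails only if $|e_j|>T$ or $|e_0|>s$. The number $N$ of labels used by checks $2,\dots,k$ therefore satisfies
$$\frac{\mathbb EN}{n}\le\frac{C\varepsilon}{a_1}\sum_{j=2}^k a_j\big(e^{-(1+\gamma)a_{j-1}}+\varepsilon^3\big)\le\frac{C\varepsilon}{a_1}.$$

Equation (2) with $t=2u\mu$, together with $\mathbb Eu=1+\gamma$, gives
$$\mathbb E|e_A|^2\le2J_O\big(1+2(1+\gamma)\mu\bar\Delta+C\varepsilon^2\big).$$
Also $\mathbb E|e_B|^2=2J_O\,\mathbb E(1-2N/n)^{-1}\le2J_O(1+C\varepsilon/a_1)$. Given all other data, $e_B$ is centered. Hence
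$$\mathbb E|\tilde e|^2\le J_O\Big(1+\frac{1+\gamma}{1+2\gamma}\,\varepsilon+C\varepsilon^2+\frac{C\varepsilon}{a_1}\Big).$$

When $|e_0|\le s$, the ball in step 4 contains $\alpha^*$, so projection cannot increase the error. The final loss is thus at most
$$|\tilde e|^2+4|e_0|^2\mathbf 1_{|e_0|>s}+|e_k|^2\big(\mathbf 1_{|e_0|>s}+\mathbf 1_{|e_k|>T}\big).$$
Since $|e_k|^2\le CX_k/\varepsilon$, Eqs. (5) and (6) bound the expectation of the last two terms by $C\varepsilon^{1+2\gamma}$. The learner is therefore $\varepsilon$-efficient once $a_1$ is large.

*Robustness.* Let $f\in\mathcal F_n$ and $e^*=\max_{1\le j\le k}|e_j|$. By Lemma 2,
$$\mathbb E(e^*)^2\le\sum_j\frac{Ca_1}{\varepsilon a_j}\le\frac C\varepsilon.$$
If all checks fail, the final error is at most $e^*$. Otherwise it is at most $w:=|e_0|+s$, and $w\le T+2s+e^*$. In that case, $w>(1+\gamma)T$ implies $w\le C(s+e^*)$. The loss is therefore always at most
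$$w^2\mathbf 1_{w\le(1+\gamma)T}+C(s+e^*)^2.$$
Now $w$ is independent of $u$, the product $uT^2$ is constant, and $\mathbb P(u\le v)\le v/2$ for all $v\ge0$. Conditioning on $w$ gives
$$G_n(f)\le\frac{(1+\gamma)^2uT^2}{2}+\frac C\varepsilon\le\frac{(1+2\gamma)^5\Lambda L_k+C}{\varepsilon}.$$
Together with Theorem 6, this proves the first assertion.

*All $k$.* Choose $A>1$ so that $\varepsilon R_k/(\Lambda L_k)\in[1/2,2]$ whenever $L_k\ge A$. Take $\varepsilon$ small enough that $L_1\ge A$. If $L_k<A$, let $j<k$ be the last index with $L_j\ge A$. Then $L_j<e^A$, so $R_k\le R_j\le2\Lambda e^A/\varepsilon$. Theorem 5 gives $R_k\ge\Lambda/(16\varepsilon)$. ∎

The statement about $\log^*(1/\varepsilon)$ rounds follows because $L_k=O(1)$ exactly when $k\ge\log^*(1/\varepsilon)-O(1)$. Theorem 8 allows constant $\delta_n$, so the model need not be approximately correct.

### 4.2 Two-Round Active Learning for Large Models

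The checks above estimate all $p$ coordinates of the pilot's error. For large models it is much cheaper to bound only its length.

**Theorem 9** *There is a universal constant $C_0$ with the following property. Suppose $\delta_n\to0$, $p\ge2$ and $J_O\ge1$. If $\varepsilon,\eta\in(0,1]$ satisfy*
$$\varepsilon J_W\ge C_0\,\eta^{-8}\log^3p,\tag{7}$$
*then $J_W\le R_2(\varepsilon)\le(1+\eta)J_W$.*

The condition $J_O\ge1$ holds if the model contains the constants, since then $c^\top Mc=1$ for some unit vector $c$.

In this subsection all constants $C$ are universal. After rescaling $\eta$, it suffices to prove the upper bound $(1+C\eta)J_W$ for $\eta\le1/10$. Write
$$J=J_W,\qquad \rho=J_O/\eta,\qquad \omega=\eta J,\qquad \ell=60\log p,\qquad \kappa=\eta^2\omega/\ell .$$
For large $C_0$, Eqs. (3) and (7) imply that $p$ is large and that
$$\rho\le\omega/\eta^2,\qquad \kappa\ge1,\qquad \omega\ge8/\eta^2,\qquad \sqrt J/\eta\le\omega/(5\ell),\qquad \eta,\varepsilon\ge1/p.\tag{8}$$

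**Round 1.** Fit $\hat\alpha_0$ to a $\xi$-block of size $\lfloor\eta n\rfloor$. Put
$$q=\tfrac12\big(1+|\varphi|^2/p\big),\qquad Q=qP,\qquad g=\sqrt n\,(\hat\alpha_0^\top\varphi-f)/\sqrt q .$$
A *probe of precision $\tau$* draws $x\sim Q$ and labels it $\lceil2n/\tau^2\rceil$ times. Averaging gives a value $\hat g$, equal to $g(x)$ plus centered Gaussian noise of variance at most $\tau^2$. The probe inputs do not depend on any labels, so they belong to round 1.

Use the levels $H=2^l\sqrt\omega$ for $l\ge0$. Let $K\in[p^4,2p^4)$ be the first level that is at least $p^4$.

* At each *low* level $H<K$, make $N_H=\lceil3H^2/\kappa\rceil$ probes of precision $\eta^2H/\sqrt\ell$. With $\psi_H(t)=\min(t^2,4H^2)-\min(t^2,H^2)$, compute
$$\hat\Psi=\sum_{H<K}\frac1{N_H}\sum_{\text{probes at }H}\psi_H\big((|\hat g|-\eta^2H)_+\big).$$
* At each *high* level $K\le H\le\sqrt n$, make $\lceil H^{3/2}\rceil$ probes of precision $H^{7/8}$. Raise an alarm if any has $|\hat g|>H$.

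*Accept* if there is no alarm and $\hat\Psi\le\rho+2\omega$. Otherwise *reject*.

Each of the $O(\log p)$ low levels costs at most $8n\ell^2/(\eta^7J)$ labels. The high levels cost at most $\sum_H4nH^{-1/4}\le Cn/p$, and rounding costs $o(n)$. By Eq. (7), the probes use at most $\eta\varepsilon n$ labels.

**Round 2.** On acceptance, fit $\hat\alpha_B$ to a $\xi$-block using the remaining labels, and output $\eta\hat\alpha_0+(1-\eta)\hat\alpha_B$. On rejection, use those labels for a $q'$-block with $\operatorname{tr}\Sigma_{q'}\le(1+\eta)J$, and output its WLS fit.

**Lemma 10** *Conditionally on $\hat\alpha_0$, the following hold.*

*(a) If $r=0$ and $|e_0|^2\le\rho+\omega$, then $\mathbb P(\mathrm{reject})\le p^{-9}$.*

*(b) If $\sup|g|\le\sqrt n$ and $|e_0|^2\ge\rho+10\omega$, then $\mathbb P(\mathrm{accept})\le C/|e_0|^2$.*

*Proof.* Put $\Psi=\int\min(g^2,K^2)\,dQ$ and $\Theta=\sqrt{2p}\int(|g|-K)_+\,dQ$. The vector $\varphi/\sqrt q$ has orthonormal coordinates in $L^2(Q)$ and length at most $\sqrt{2p}$. Also $e_0=\int g\varphi q^{-1/2}dQ$. Clipping $g$ at $\pm K$ and applying Bessel's inequality gives
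$$|e_0|\le\sqrt\Psi+\Theta\le K+\Theta.\tag{9}$$

There are at most $Cp^8$ low probes. Each has error exceeding $\eta^2H$ with probability at most $2e^{-\ell/2}$. Outside an event of probability $p^{-10}$, none does, and then
$$\Psi_-\le\hat\Psi\le\Psi_+ .$$
Here $\Psi_+$ and $\Psi_-$ are defined like $\hat\Psi$, with arguments $|g(x)|$ and $(1-2\eta^2)|g(x)|$ in $\psi_H$. The lower inequality uses that $\psi_H$ is nondecreasing and vanishes on $[0,H]$.

Both $\Psi_\pm$ are sums of independent terms in $[0,\kappa]$. Since $\sum_{H<K}\psi_H(t)=\min(t^2,K^2)-\min(t^2,\omega)$,
$$\mathbb E\Psi_+\le\Psi,\qquad \mathbb E\Psi_-\ge(1-4\eta^2)\Psi-\omega .$$
In particular, $\Psi\ge\rho+9\omega$ implies $\mathbb E\Psi_-\ge\rho+3\omega$. By Eq. (8), $\omega^2/(3\kappa(\rho+3\omega))\ge\ell/6$. The multiplicative Chernoff bounds therefore give
$$\Psi\le\rho+\omega\ \Longrightarrow\ \mathbb P(\hat\Psi>\rho+2\omega)\le2p^{-10},\tag{10}$$
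$$\Psi\ge\rho+9\omega\ \Longrightarrow\ \mathbb P(\hat\Psi\le\rho+2\omega)\le2p^{-10}.\tag{11}$$

In case (a), $g=e_0^\top\varphi/\sqrt q$. Hence $\Psi\le|e_0|^2$ and $\sup|g|\le\sqrt{2p}\,|e_0|\le2p^{3/2}\le K/2$. The alarm probability is at most $\sum_{H\ge K}4H^{3/2}e^{-H^{1/4}/8}\le p^{-10}$. Now apply Eq. (10).

In case (b), first suppose $\Theta\le1$. Equation (8) gives $2\sqrt{\rho+10\omega}\le\omega$, so Eq. (9) gives $\Psi\ge\rho+9\omega$. By Eq. (11),
$$|e_0|^2\,\mathbb P(\mathrm{accept})\le2(K+1)^2p^{-10}\le C.$$
Next suppose $\Theta>1$. A high probe raises an alarm with probability at least $Q(|g|>H)/2$. Since $\sup|g|\le\sqrt n$, we have $\sum_{K\le H\le\sqrt n}H\,Q(|g|>H)\ge\Theta/\sqrt{2p}$. The probability of no alarm is thus at most
$$\exp\Big(-\tfrac12\sum_{K\le H\le\sqrt n}H^{3/2}Q(|g|>H)\Big)\le e^{-p\Theta/3}.$$
Finally, $(K+\Theta)^2e^{-p\Theta/3}\le C$. ∎

*Proof of Theorem 9.* The lower bound is in Theorem 5. For the upper bound, all $o(1)$ terms are uniform over $\mathcal F_n$.

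Write $e_0=b+Z$, where $b=\mathbb Ee_0$ and $|b|=o(\sqrt n)$. The Gaussian vector $Z$ has covariance $\Sigma=M^{-1}/\eta+o(1)$. By Eqs. (3) and (8),
$$\operatorname{tr}\Sigma=\rho+o(1),\qquad \|\Sigma\|_{\rm op}\le\|\Sigma\|_F\le\omega/(5\ell)+o(1).$$
The proportions in the two $\xi$-blocks differ by $O(1/n)$, so $e_B$ has bias $b+o(1)$. At least $(1-\eta-\eta\varepsilon)n$ labels remain for round 2. Given round 1, the risk on acceptance is therefore at most
$$|b+\eta Z+o(1)|^2+(1-\eta+2\eta\varepsilon)J_O+o(1).\tag{12}$$
On rejection, Lemma 2 bounds it by $J(1+\eta)/(1-2\eta)+o(1)$.

*Efficiency.* Let $r=0$, so that $b=0$. The inequality of [14] states that
$$\mathbb P\big(|Z|^2>\operatorname{tr}\Sigma+2\|\Sigma\|_F\sqrt t+2\|\Sigma\|_{\rm op}t\big)\le e^{-t}.$$
With $t=\ell$ it gives $\mathbb P(|Z|^2>\rho+\omega)\le e^{-\ell}$. By Lemma 10(a), rejection has probability at most $2p^{-9}$. Since $\eta^2\rho=\eta J_O$, the limiting risk is at most
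$$(1+2\eta\varepsilon)J_O+4Jp^{-9}\le(1+\varepsilon)J_O.$$

*Robustness.* By Eq. (12) and the bound on rejection,
$$G_n(f)\le(1+C\eta)J+3|b|^2\,\mathbb P(\mathrm{accept})+o(1).$$
It remains to show that $|b|^2\mathbb P(\mathrm{accept})\le C\omega+o(1)$. We may assume $|b|^2>30\omega$. Split acceptance into three cases.

First, suppose $|e_0|^2<\rho+10\omega$. The variable $|e_0|^2$ has mean $|b|^2+\rho+o(1)$ and variance $2\|\Sigma\|_F^2+4b^\top\Sigma b\le5\omega|b|^2$. By Chebyshev's inequality, this case has probability at most $20\omega/|b|^2$.

Second, suppose $\sup|g|>\sqrt n$. Since $\sup|g|\le\sqrt{2p}\,|e_0|+\sqrt{2n}\,\delta_n$, this requires $|Z|$ to be at least a fixed multiple of $\sqrt n$. Its probability is exponentially small in $n$, so it contributes $o(1)$.

In the remaining case Lemma 10(b) applies. Using $|b|^2\le2|e_0|^2+2|Z|^2$, the contribution is at most $C\,\mathbb E(2+2|Z|^2/\rho)\le C$. ∎

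## 5 Examples

We evaluate the bounds in two settings where the constants have closed forms.

**Straight line:** Let $P$ be uniform on $[-1,1]$ and $\varphi=(1,\sqrt3x)^\top$. The classical design uses the two endpoints, and
$$J_O=4/3,\qquad J_W\approx1.90,\qquad \Delta(x)=(1-x^2)/4.$$
Taking $S=\operatorname{diag}(1,0)$ gives $\Lambda\ge\pi^2/64$. For $q=(2/\pi)(1-x^2)^{-1/2}$ we have $\int\Delta q\,dP=1/8$ and $\Sigma_q=\operatorname{diag}(\pi^2/8,\,3\pi^2/32)$. Cauchy–Schwarz then gives $\Lambda=\pi^2/64$.

The optimal check points thus follow the arcsine law, whereas the weighted method samples proportionally to $\sqrt{1+3x^2}$. Theorem 8 gives
$$R_1(\varepsilon)\sim\frac{\pi^2}{32}\frac{\log(1/\varepsilon)}{\varepsilon},\qquad R_2(\varepsilon)\sim\frac{\pi^2}{64}\frac{\log\log(1/\varepsilon)}{\varepsilon},\qquad R_\infty(\varepsilon)\asymp\frac1\varepsilon .$$

**Many input variables:** Let $P$ be uniform on $[-1,1]^d$, let $\varphi=(1,\sqrt3x^\top)^\top$, and let $\delta_n\to0$. The uniform design on the vertices is optimal, with
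$$J_O=1+d/3,\qquad \Delta(x)=(d-|x|^2)/(d+3).$$
As $d\to\infty$, the law of large numbers gives $J_W\sim d$ and $\Gamma\sim2d/3$. It also gives $\Lambda\to2/3$, since $(\int\sqrt\Delta\,dP)^2\le\Lambda\le\int\Delta\,dP$. Table 1 follows from Theorems 5 and 9.

*Table 1: Limiting risks to leading order in $d$, with $\varepsilon=d^{-1}\log^4d$.*

| Learner | Correct model | Worst case |
|---|---|---|
| Classical design with OLS | $d/3$ | $\infty$ |
| Optimal density with WLS | $d$ | $d$ |
| Any $\varepsilon$-efficient one-round learner | $d/3$ | $\ge 2d^2/(3\log^4d)$ |
| Two-round learner of Section 4.2 | $d/3$ | $d$ |

If instead $\varepsilon=o(1/d)$, Theorem 5 gives $R_\infty(\varepsilon)/J_W\to\infty$. The range of $\varepsilon$ in Theorem 9 therefore cannot be widened by more than logarithmic factors, even for sequential learners.

## 6 Conclusions

We determined what it costs to keep the efficiency of the classical design while guarding against misspecification. For a fixed model with $\Lambda>0$, the worst-case risk with $k$ rounds is asymptotic to $\Lambda L_k/\varepsilon$, so each extra round replaces the logarithmic factor by its logarithm. For large models, one intermediate look at the labels gives both the classical accuracy and the optimal worst-case accuracy.

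The results assume Gaussian noise of known variance and let $n\to\infty$ first. The constants in Section 4.2 are not tuned for practical sample sizes. Three questions remain open: the exact constant for $R_\infty$, the small-$\varepsilon$ behavior when $\Lambda=0$, and how much of the factor $\log^3p$ is needed.
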